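\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pz}{\underline{\pi}_0}
\newcommand{\ph}{\hat{\pi}_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\stackrel{P}{\to}}

\begin{document}

\title{\textbf{Sharp Dependence Thresholds for the Patra--Sen Estimator of the Proportion of Null Hypotheses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimator of Patra and Sen (2016) for the proportion of null hypotheses is calibrated to the $n^{-1/2}$ error of the empirical cdf. The existing consistency theorem under dependence assumes that this rate is preserved. This article determines how much dependence the estimator can actually withstand. With the usual tuning, it is consistent if the strong mixing coefficients are $O(k^{-1/2})$, and it can converge to zero at every slower polynomial rate. For stationary Gaussian noise it is consistent if the correlations are $o(1/\log k)$, although the empirical cdf may then converge only logarithmically. At the order $1/\log k$ it has an explicit random limit for one-sided normal tests. For these tests we also find the exact error, which is unchanged by polynomial long range dependence and decays more slowly than every power of $n$. Finally, no estimator is consistent for all mixing sequences.
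\end{abstract}

\section{Introduction}
The procedure of Benjamini and Hochberg (1995) is conservative by the factor $\pi_0$, the proportion of true null hypotheses, and an estimate of $\pi_0$ can be used to recover the lost power. Benjamini and Hochberg (2000) and Storey (2002) proposed estimators for this purpose. Storey's estimator remains conservative under weak dependence (Storey, Taylor and Siegmund, 2004), but it is biased. Meinshausen and B\"uhlmann (2005) gave confidence bounds under general dependence. Genovese and Wasserman (2004) described the identifiable part of $\pi_0$, and Neuvial (2013) and Nguyen and Matias (2014) studied how fast it can be estimated from independent p values. Patra and Sen (2016) gave a consistent estimator which needs no assumption on the alternative. It is the largest null proportion at which the mixture model fits the empirical cdf $F_n$ to within $c_n/\sqrt n$, where $c_n\to\infty$ slowly.

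Das (2024, Theorem 5.2) extended the consistency of this estimator to dependent p values. His condition is that the $L_2(F_n)$ distance between $F_n$ and the true cdf $F$ is $O_P(n^{-1/2})$, and his examples include strong mixing at the rate $k^{-5}$. Together with the empirical central limit theorem in Rio (2017, Chapter 7), his theorem covers the rates $k^{-a}$ with $a>1$. We know of no stronger result. The condition looks unavoidable, since otherwise the sampling error of $F_n$ can exceed the tolerance of the fit.

In this article we ask whether it is needed, and where the estimator really breaks down. The estimator turns out to ignore most of the sampling error. It reacts only to intervals that contain too few p values, and such an interval of length $h$ costs about $h^{3/2}$. An error of order $n^{-1/3}$ is therefore harmless, and so is any vanishing relative error (Section 3). The sharp thresholds are the rate $k^{-1/2}$ for strong mixing (Section 4) and the rate $1/\log k$ for Gaussian correlations (Section 5). Section 6 gives the exact error for normal tests, which corrects the rate stated by Patra and Sen (2016) even for independent samples.

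\section{The model and the estimator}
Let $P_1,\dots,P_n$ be p values with a common continuous cdf
$$F(x)=\pi_0x+\pi_1F_1(x),\qquad 0\le x\le1,\quad \pi_1=1-\pi_0 .$$
We assume throughout that there are no ties, almost surely. A cdf and its measure are denoted by the same letter, and $|I|$ is the length of an interval $I$. The letters $c,C$ denote positive constants that do not depend on $n$. The identifiable null proportion is
$$\pz=\sup\{\theta : F(x)-\theta x\text{ is non-decreasing}\}=\inf_{I}F(I)/|I| ,$$
where $I$ runs over the open subintervals of $(0,1)$.

For $0\le\theta<1$ put $Y_\theta(x)=F_n(x)-\theta x$ and
$$D_n(\theta)^2=\min_w\int (Y_\theta-w)^2\,dF_n ,$$
the minimum being over non-decreasing functions $w$ with values in $[0,1-\theta]$. This is the criterion $\gamma d_n(\hat F_{1,n},\hat F_{2,n})$ of Das (2024) at $\gamma=1-\theta$. The Patra--Sen estimator of $\pz$ is
$$\ph=\sup\{\theta\in[0,1) : D_n(\theta)\le\eps_n\},\qquad \eps_n=c_n/\sqrt n .$$
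We have $D_n(0)=0$. Also $D_n$ is non-decreasing, because for $\theta'<\theta$ one can replace $w(x)$ by $w(x)+(\theta-\theta')x$. We call $(c_n)$ \emph{standard} if $c_n\to\infty$ and $c_n=o(\sqrt n)$. Patra and Sen (2016) prove consistency for independent samples and standard $(c_n)$, and suggest $c_n=0.1\log\log n$.

Our main example is the one-sided Gaussian mean test used in the simulations of both papers:
\begin{equation}\label{normal}
P_i=\Phi(-X_i),\qquad X_i=Z_i+\mu\xi_i .
\end{equation}
Here $\mu>0$, $0<\pi_0<1$, the $Z_i$ are $N(0,1)$, and the $\xi_i$ are i.i.d.\ Bernoulli$(\pi_1)$ and independent of $(Z_i)$. The density of $F$ at the point $\Phi(-x)$ is $\pi_0+\pi_1e^{\mu x-\mu^2/2}$, so $\pz=\pi_0$.

\section{A cube root criterion for consistency}
We split the sampling error into a relative part and an absolute part. Suppose that $F_n=\tilde F_n+R_n$ for random signed measures satisfying
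\begin{equation}\label{dec}
|\tilde F_n(A)-F(A)|\le\zeta_nF(A),\qquad E|R_n(A)|\le\Delta_n\qquad\text{for all Borel sets }A .
\end{equation}
Here $\zeta_n$ is a random variable and $\Delta_n\ge1/n$ is a number. The second bound concerns one set at a time, so no maximal inequality is needed to check it.

\begin{tcolorbox}
\begin{theorem}\label{main}
Suppose that (\ref{dec}) holds with $\zeta_n\toP0$. If $\eps_n\to0$ and $\Delta_n^{3/2}=o(\eps_n)$, then $\ph\toP\pz$. In particular, if $\Delta_n=O(n^{-1/3})$, then $\ph$ is consistent for every standard $(c_n)$.
\end{theorem}
\end{tcolorbox}

The proof rests on three lemmas, which are proved in the appendix. The first two are deterministic.

\begin{lemma}\label{up}
For every open interval $I\subset(0,1)$,
$$\ph\le\frac{F_n(I)+4\eps_n^{2/3}+4/n}{|I|}.$$
\end{lemma}

Call an open interval $I$ \emph{$\theta$-sparse} if $F_n(I)\le\theta|I|$. Let $V_n(\theta,\lambda)$ be the supremum of $\sum_j|I_j|^3$ over all finite families of disjoint $\theta$-sparse intervals in $(0,\lambda)$.

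\begin{lemma}\label{sparse}
If $0<\lambda\le1$ and $0<Y_\theta(\lambda)\le1-\theta$, then
$$D_n(\theta)^2\le2V_n(\theta,\lambda)+n^{-3}+\int_{(\lambda,1]}(Y_\theta-1+\theta)^2\,dF_n .$$
For $\lambda=1$ the hypothesis always holds and the integral vanishes.
\end{lemma}

\begin{lemma}\label{count}
Suppose that $E|R_n(A)|\le\Delta_n$ for all Borel sets $A$. Let $0<\eta\le1$ and $K\ge1$. With probability at least $1-C/K$, where $C$ is an absolute constant,
$$V_n(\theta,\lambda)\le(K\Delta_n/\eta^2)^3$$
holds simultaneously for all $\theta,\lambda$ such that $\tilde F_n(I)\ge(\theta+\eta)|I|$ for all intervals $I\subset(0,\lambda)$.
\end{lemma}

\subsection{Proof of theorem \ref{main}}
For each fixed $I$ we have $F_n(I)\toP F(I)$. Lemma \ref{up} then gives $\ph\le\pz+o_P(1)$.

Now let $0\le\theta<\pz$ and $\eta=(\pz-\theta)/2$. With probability tending to one, $\tilde F_n(I)\ge(1-\zeta_n)\pz|I|\ge(\theta+\eta)|I|$ for all $I$. Lemmas \ref{sparse} and \ref{count} with $\lambda=1$ give $D_n(\theta)=O_P(\Delta_n^{3/2})=o_P(\eps_n)$. Hence $P(\ph\ge\theta)\to1$. \qed

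\section{Behaviour of $\ph$ for mixing sequences}
Let $\alpha_k$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A\in\sigma(P_j:j\le i)$ and all $B\in\sigma(P_j:j\ge i+k)$. Stationarity is not assumed. The next theorem identifies exactly which tuning sequences work at a given non-summable polynomial rate.

\begin{tcolorbox}
\begin{theorem}\label{mix}
Fix a continuous $F$ with $\pz>0$, a number $0<a<1$, and positive constants $c_n=o(\sqrt n)$. Then $\ph$ is consistent for every sequence with marginal $F$ and $\alpha_k=O(k^{-a})$ if and only if
\begin{equation}\label{cn}
c_n\,n^{-(1-2a)/(2+2a)}\to\infty .
\end{equation}
There is a stationary reversible Markov chain in this class for which $\ph$ is inconsistent whenever (\ref{cn}) fails. For this chain, $\ph\toP0$ whenever the left side of (\ref{cn}) tends to $0$.
\end{theorem}
\end{tcolorbox}

Thus $\alpha_k=O(k^{-1/2})$ suffices for every standard $(c_n)$. For each $a<1/2$, the estimator with $c_n=0.1\log\log n$ can report in the limit that no hypothesis is null.

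\subsection{Proof of theorem \ref{mix}}
Put $h_n=n^{-a/(1+a)}$. The left side of (\ref{cn}) equals $\eps_n/h_n^{3/2}$.

\medskip\noindent\textbf{Sufficiency.} By Theorem \ref{main} with $\tilde F_n=F$, it is enough to show that $E|F_n(A)-F(A)|\le Ch_n$ uniformly in $A$. This is the Marcinkiewicz--Zygmund rate of Rio (1995), and we include a short proof along his lines.

Let $e_i=1_A(P_i)-F(A)$ and $S_i=e_1+\dots+e_i$, with $S_i=0$ for $i\le0$. For an integer $L\ge1$ let $\chi(x)=\sqrt{x^2+L^2}$, so that $|\chi'|\le1$ and $0\le\chi''\le1/L$. Then
$$\chi(S_i)-\chi(S_{i-1})\le \frac1{2L}+e_i\,\chi'(S_{i-L})+\sum_{k=1}^{L-1}e_i\{\chi'(S_{i-k})-\chi'(S_{i-k-1})\}.$$
The $k$-th difference in braces is bounded by $1/L$ and depends only on $P_1,\dots,P_{i-k}$. Variables bounded by $1$ and separated by a lag $k$ have covariance at most $4\alpha_k$. Therefore
$$E|S_n|\le E\chi(S_n)\le L+4n\alpha_L+\frac nL\Big(\frac12+4\sum_{k=1}^{L-1}\alpha_k\Big)\le L+CnL^{-a}.$$
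The choice $L=\lceil n^{1/(1+a)}\rceil$ gives the claim.

\medskip\noindent\textbf{A Markov chain.} We use a chain with long holding times, of the kind used by Doukhan, Massart and Rio (1994). Let $B_0=(0,1)$. Split $B_{m-1}$ into two intervals of equal $F$-mass, and let $B_m$ be the interior of the longer one (the right one in case of a tie). Then $F(B_m)=2^{-m}\le|B_m|$. The set $A_m=B_{m-1}\setminus B_m$ also has mass $2^{-m}$.

Given $1=q_1\ge q_2\ge\dots>0$, define
$$\nu_m=\frac{2^{-m}q_m}{\sum_j2^{-j}q_j}\le2^{1-m}q_m .$$
Take independent variables $J_1$, $J_i'$, $U_i$ $(i\ge2)$ with $P(J_1=m)=2^{-m}$, $J_i'\sim\nu$ and $U_i\sim Unif[0,1]$. Put $J_i=J_i'$ if $U_i\le q_{J_{i-1}}$, and $J_i=J_{i-1}$ otherwise. Given $(J_i)$, draw the $P_i$ independently from $F(\cdot\mid A_{J_i})$. The quantity $2^{-m}q_m\nu_{m'}$ is symmetric in $m,m'$, and $J_i$ is a function of $P_i$. So $(P_i)$ is a stationary reversible Markov chain with marginal $F$, and it has no ties.

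Run two copies of $(J_i)$ from independent stationary starting points, using the same $(U_i,J_i')$. Then $\alpha_k$ is at most the probability that they have not met after $k$ steps. Suppose that they have not met, and let $m$ be the largest state visited by either copy. All $k$ uniforms must exceed $q_m$. In addition, one of the two starting points or one of the $k$ variables $J_i'$ must equal $m$. For fixed $m$ these two events are independent, so
\begin{equation}\label{alpha}
\alpha_k\le\sum_m(2^{1-m}+k\nu_m)(1-q_m)^k\le2\sum_m2^{-m}(1+kq_m)e^{-kq_m}.
\end{equation}
By dominated convergence, $\alpha_k\to0$ for every choice of $(q_m)$.

On the event $\Omega_{m,n}=\{J_1,J_2',\dots,J_n'\le m\}$ we have $F_n(B_m)=0$, and
\begin{equation}\label{hole}
P(\Omega_{m,n})\ge(1-2^{-m})(1-2^{1-m}q_{m+1})^{n}.
\end{equation}

\medskip\noindent\textbf{Necessity.} Take $q_m=2^{-(m-1)/a}$. Then (\ref{alpha}) gives
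$$\alpha_k\le k^{-a}\sum_m(kq_m)^a(1+kq_m)e^{-kq_m}=O(k^{-a}),$$
since $(q_m)$ is geometric. Fix $K>0$, and choose $m=m(n)$ with $Kh_n/2<2^{-m}\le Kh_n$. By (\ref{hole}),
$$\liminf_n P(\Omega_{m,n})\ge\exp(-2K^{1+1/a}).$$
On this event, Lemma \ref{up} with $I=B_m$ gives $\ph\le8(\eps_n^{2/3}+1/n)/(Kh_n)$.

If (\ref{cn}) fails, then $\eps_n^{2/3}/h_n$ is bounded along a subsequence. For large $K$ we obtain $\ph\le\pz/2$ with probability bounded away from zero along that subsequence. If $\eps_n^{2/3}/h_n\to0$, then letting $K\downarrow0$ gives $\ph\toP0$. \qed

\subsection{Mixing without a rate}
Das (2024) closes by calling for a consistent estimator that is reliable under weak dependence. The same chain shows that weak dependence has to be quantified for this to be possible. The diagonal argument is in the spirit of the result of Adams and Nobel (1998) on density estimation.

\begin{theorem}\label{none}
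No sequence of estimators converges in probability to $\pz$ for every stationary strongly mixing Markov chain whose marginal cdf is continuous and concave on $[0,1]$.
\end{theorem}

\noindent\textbf{Proof}: Suppose that $T_n=T_n(P_1,\dots,P_n)$ is such a sequence. Fix a continuous concave $F$ whose identifiable proportion is $\theta>0$. By concavity, each $B_m$ has right endpoint $1$.

Define the $m$-th truncated chain by conditioning $J_1$ and each $J_i'$ to be at most $m$. Its law depends only on $q_1,\dots,q_m$. It is stationary by the same symmetry as before, and the coupling above gives $\alpha_k\le(1-q_m)^k$. Its marginal $F(\cdot\mid B_m^c)$ is concave and has identifiable proportion $0$.

Having chosen $q_1,\dots,q_m$, we can therefore pick $n_m\ge m$ such that $P(T_{n_m}>\theta/2)\le1/m$ for this chain. Put $q_{m+1}=\min(q_m,1/n_m)$ and continue. The resulting full chain has marginal $F$ and is strongly mixing by (\ref{alpha}). Given $\Omega_{m,n_m}$, its first $n_m$ terms have the law of the truncated chain. By (\ref{hole}), $P(\Omega_{m,n_m})\ge1-3\cdot2^{-m}$. Hence $P(T_{n_m}>\theta/2)\to0$ for the full chain, which contradicts $T_n\toP\theta$. \qed

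\section{Behaviour of $\ph$ under Gaussian dependence}
Let $(Z_i)$ be a stationary standard Gaussian sequence with correlation function $r(k)$. In model (\ref{normal}), the error $F_n(x)-F(x)$ contains a term proportional to the sample mean of the $Z_i$. This term has order $n^{-a/2}$ if $r(k)\sim k^{-a}$ with $a<1$, and order $1/\log n$ if $r(k)\sim(\log k)^{-2}$. The condition of Das (2024) fails in both cases, but the estimator is still consistent.

\begin{tcolorbox}
\begin{theorem}\label{gauss}
(I) Let $P_i=\Psi(Z_i,\xi_i)$, where $\Psi$ is measurable and the $\xi_i$ are any i.i.d.\ variables independent of $(Z_i)$. If $r(k)\log k\to0$, then $\ph\toP\pz$ for every standard $(c_n)$.

\smallskip
(II) In model (\ref{normal}), suppose that $r(k)\log k\to\gamma\in(0,\infty]$ and $c_n=n^{\beta+o(1)}$ with $0\le\beta<1/2$. If $\gamma<\infty$, then
$$\ph\stackrel{d}{\to}\pi_0\min\{1,\,e^{\sigma W-\sigma^2/2}\},\qquad \sigma^2=\tfrac23(1-2\beta)\gamma,\quad W\sim N(0,1).$$
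If $\gamma=\infty$, then $\ph\toP0$.
\end{theorem}
\end{tcolorbox}

Part (I) covers one-sided and two-sided tests with any distribution of effect sizes. Its hypothesis is the condition of Berman (1964) from the theory of Gaussian maxima. The lognormal factor in part (II) is analogous to the one found for maxima by Mittal and Ylvisaker (1975). Every finite $\gamma>0$ occurs, for example with the convex correlation function $r(k)=\gamma/\log(k+e^\gamma)$.

The proof uses a Hermite expansion of the empirical measure, as in Dehling and Taqqu (1989). We carry it to about $\log n$ terms, and treat these terms as the relative error in (\ref{dec}). Write $\ell=\log n$ and $\rho_n=\sup\{|r(k)|:k\ge n^{1/10}\}$. Let $\phi$ be the standard normal density, and let $W_n$ be $Z_1+\dots+Z_n$ divided by its standard deviation. The following lemma is proved in the appendix.

\begin{lemma}\label{herm}
Suppose that $r(k)=O(1/\log k)$. There are random functions $g_n$, equal to $1$ outside $[-\sqrt\ell,\sqrt\ell]$, with the following properties for large $n$.
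\begin{enumerate}
\item[(a)] $E\big|\frac1n\sum_i\psi(Z_i)-\int\psi g_n\phi\big|\le Cn^{-9/20}$ for all measurable $\psi:\mathbb R\to[0,1]$.
\item[(b)] $E\sup_x|g_n(x)-1|\le C(\sqrt{\rho_n\ell}+\ell n^{-1/5})$.
\item[(c)] If $r(k)\log k\to\gamma\in(0,\infty)$, then $\sup_{|y|\le1}|g_n(y\sqrt\ell)-L_n(y)|\toP0$, where
$$L_n(y)=\exp(\sqrt\gamma\,yW_n-\gamma y^2/2).$$
\end{enumerate}
\end{lemma}

\subsection{Proof of theorem \ref{gauss}}
Suppose first that $r(k)=O(1/\log k)$. Put $\psi_A(z)=P(\Psi(z,\xi_1)\in A)$ and $\tilde F_n(A)=\int\psi_Ag_n\phi$. Note that $F(A)=\int\psi_A\phi$. Given $(Z_i)$, the variable $F_n(A)$ has mean $\frac1n\sum_i\psi_A(Z_i)$ and variance at most $1/n$. By Lemma \ref{herm}(a), condition (\ref{dec}) holds with
\begin{equation}\label{gdec}
\zeta_n=\sup_x|g_n(x)-1|,\qquad\Delta_n=Cn^{-9/20}.
\end{equation}
In part (I) we have $\rho_n\ell\to0$. So that part follows from Lemma \ref{herm}(b) and Theorem \ref{main}.

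For part (II), put $y_0=\sqrt{2(1-2\beta)/3}<0.9$. For fixed $0<y<0.9$, let $u=\Phi(-y\sqrt\ell)=n^{-y^2/2+o(1)}$. Then $u/n^{-9/20}\to\infty$. Also, $u/\eps_n^{2/3}$ tends to $\infty$ if $y<y_0$ and to $0$ if $y>y_0$.

\medskip\noindent\textbf{Case 1}: $\gamma<\infty$. The density of $\tilde F_n$ at the point $\Phi(-x)$ is
\begin{equation}\label{dens}
\pi_0g_n(x)+\pi_1g_n(x-\mu)e^{\mu x-\mu^2/2}.
\end{equation}
By Lemma \ref{herm}(c), $\sup g_n$ is bounded in probability and $\inf g_n$ is bounded away from zero in probability. The interval $(1-u,1)$ corresponds to $x<-y\sqrt\ell$. All but a vanishing fraction of its length comes from $x$ within distance $1$ of $-y\sqrt\ell$. Hence
\begin{equation}\label{tail}
F_n((1-u,1))/u=\pi_0L_n(-y)+o_P(1).
\end{equation}
Let $m_n(y)=\pi_0\min\{1,L_n(-y)\}$. For $y<y_0$, Lemma \ref{up} and (\ref{tail}) give $\ph\le\pi_0L_n(-y)+o_P(1)$. Since $W_n\sim N(0,1)$, we may let $y\downarrow0$ and $y\uparrow y_0$ to obtain $\ph\le m_n(y_0)+o_P(1)$.

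For the reverse bound, fix $y\in(y_0,0.9)$ and $0<\eta<1$. Put $\lambda=1-u$ and $\theta=m_n(y)-2\eta$. We show that $P(\ph\ge\theta)\to1$, and may restrict attention to the event $\theta>0$.

Since $\log L_n$ is concave, the minimum of $\pi_0L_n$ on $[-y,0]$ is $m_n(y)$. So (\ref{dens}) is at least $m_n(y)-o_P(1)$, uniformly for $-y\sqrt\ell\le x\le\ell^{1/4}$. For $x>\ell^{1/4}$, its second term tends to infinity uniformly, in probability. Thus, with probability tending to one, $\tilde F_n(I)\ge(\theta+\eta)|I|$ for all $I\subset(0,\lambda)$.

By (\ref{tail}), $Y_\theta(\lambda)=1-\theta+\theta u-F_n((\lambda,1))$ lies in $(0,1-\theta]$ with probability tending to one. The integral in Lemma \ref{sparse} is at most $\{u+F_n((\lambda,1))\}^3=O_P(u^3)$. Lemmas \ref{sparse} and \ref{count} now give
$$D_n(\theta)^2=O_P(n^{-27/20}+u^3)=o_P(\eps_n^2),$$
as required. Letting $\eta\downarrow0$ and $y\downarrow y_0$, we conclude that $\ph-m_n(y_0)\toP0$. The variable $m_n(y_0)$ has the stated law.

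\medskip\noindent\textbf{Case 2}: $\gamma=\infty$. Let $s_n=\sum_{0\le k<n/2}|r(k)|$, so that $s_n\ell/n\to\infty$. As $r(k)>0$ for large $k$, we have $\sum_{j\le n}r(i-j)\ge s_n-C$ for all $i\le n$. Splitting the sum into two halves gives $\mathrm{Var}(Z_1+\dots+Z_n)\le4ns_n$. Hence $\kappa_n=\min_{i\le n}\mathrm{Corr}(Z_i,W_n)$ satisfies $\kappa_n\sqrt\ell\to\infty$.

Fix $y<y_0$ and $M>0$. Since $X_i\ge Z_i$, conditioning on $Z_i$ gives, for large $n$,
$$E\big[F_n((1-u,1));\,W_n\ge-M\big]\le\max_{i\le n}P(Z_i<-y\sqrt\ell,\ W_n\ge-M)\le u\,\Phi(M-\kappa_ny\sqrt\ell)=o(u).$$
As $M$ is arbitrary, $F_n((1-u,1))/u\toP0$. Lemma \ref{up} gives $\ph\toP0$. \qed

\medskip
The argument of Case 2 also applies to a fixed number of equicorrelated blocks with fixed correlations in $(0,1)$. One replaces $\{W_n\ge-M\}$ by the event that the common factor of every block is at least $-M$. In the ten-block design of Das (2024), therefore, $\ph\toP0$ as the blocks grow.

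\section{Rate of convergence}
From simulations, Das (2024) concluded that $\ph$ converges slowly and that dependence slows it further. The next theorem confirms the first conclusion. It also shows that, to first order, a wide range of dependence has no effect on the error.

\begin{tcolorbox}
\begin{theorem}\label{rate}
Let $F$ be the marginal cdf of model (\ref{normal}), and let $(c_n)$ be standard. Suppose that, for some $\delta>0$, condition (\ref{dec}) holds with $\zeta_n=O_P(n^{-\delta})$ and $\Delta_n=O(n^{-1/3-\delta})$. Then
$$(\ph-\pi_0)\exp\Big(\mu\sqrt{\tfrac43\log(1/\eps_n)}\Big)\toP\pi_1e^{\mu^2/6}.$$
\end{theorem}
\end{tcolorbox}

The proof is given in the appendix. The hypothesis holds in the following cases.
\begin{itemize}
\item The p values have $\alpha_k=O(k^{-a})$ for some $a>1/2$. This follows from Section 4.1, and includes independent and $m$-dependent p values.
\item The noise is stationary Gaussian with $r(k)=O(k^{-a})$ for some $a>0$. This follows from (\ref{gdec}) and Lemma \ref{herm}(b).
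\end{itemize}
For $c_n=0.1\log\log n$, the error is asymptotic to $\pi_1\exp\big(\mu^2/6-\mu\sqrt{(2/3)\log n}\big)$.

Theorems 3 and 4 of Patra and Sen (2016), in the numbering of the arXiv version, state that the error has order $c_n/\sqrt n$ for independent samples when $c_n\to\infty$ and $c_n=o(n^{1/4})$. Theorem \ref{rate} shows that these statements need a further hypothesis on $F$, one which excludes model (\ref{normal}). Their consistency theorem and their confidence bound are not affected.

\section{Remarks}
The Patra--Sen estimator tolerates much more dependence than its calibration suggests. Beyond the thresholds of Theorems \ref{mix} and \ref{gauss} it underestimates the null proportion, which is the harmful direction for adaptive FDR procedures.

All results here are asymptotic, and they do not exclude an effect of dependence at moderate $n$. We note, however, that the autoregression in Das (2024), as written, has limiting variance larger than one. Unless it is rescaled, its null p values are not uniform, and this may explain part of the drift reported there. We have not treated the cross-validated choice of $c_n$. Theorem \ref{gauss} also leaves open the correlation functions for which $r(k)\log k$ has no limit.

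\section{Appendix}
\subsection{Proof of lemma \ref{up}}
Let $d=\theta|I|-F_n(I)$. It suffices to show that $d\ge4/n$ implies $D_n(\theta)^2\ge d^3/64$.

Put $k=\lfloor nd/4\rfloor\ge nd/8$. For $1\le j\le k$, let $x_j$ and $y_j$ be the $j$-th observations to the left and to the right of $I$, counted outwards. If there is no such observation, put $x_j=0$ or $y_j=1$ respectively. Then
$$Y_\theta(y_j)-Y_\theta(x_j)\le F_n(I)+2k/n-\theta|I|\le-d/2 .$$
Let $w$ be a minimizer. We may take $w(0)=0$ and $w(1)=1-\theta$, so that $e=w-Y_\theta$ vanishes at $0$ and $1$. Since $w$ is non-decreasing, $e(y_j)-e(x_j)\ge d/2$, and so $e(x_j)^2+e(y_j)^2\ge d^2/8$. No observation is used twice. Summing over $j$ gives $D_n(\theta)^2\ge kd^2/(8n)\ge d^3/64$. \qed

\subsection{Proof of lemma \ref{sparse}}
Write $Y=Y_\theta$ and $M(x)=\sup_{0\le t\le x}Y(t)$. The function $Y$ starts at $0$ and increases only by jumps at the observations. Hence $x_*=\min\{x:Y(x)\ge Y(\lambda)\}$ is an observation, and $x_*\le\lambda$. Define
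$$w=M\ \text{ on }[0,x_*),\qquad w=Y(\lambda)\ \text{ on }[x_*,\lambda],\qquad w=1-\theta\ \text{ on }(\lambda,1].$$
This function is non-decreasing with values in $[0,1-\theta]$. We bound $\int(Y-w)^2dF_n$ on the first two pieces. The third piece gives the integral in the statement.

Let $0=x_0<x_1<\dots<x_m=x_*$ consist of $0$ and the observations in $(0,x_*]$ at which $Y=M$. For $j<m$ we have $w(x_j)=Y(x_j)$, and on $I_j=(x_j,x_{j+1})$ we have $Y\le Y(x_j)=w$. So $I_j$ is $\theta$-sparse, and $0\le w-Y\le|I_j|$ on it. Its contribution is at most $|I_j|^3$.

Let $t=\lambda-x_*$. Since $Y(x_*)\ge Y(\lambda)$, we have $F_n((x_*,\lambda])\le\theta t$. Thus $(x_*,\lambda)$ is $\theta$-sparse or empty, and $|Y-Y(\lambda)|\le t$ on $[x_*,\lambda]$. This piece contributes at most $t^2(t+1/n)\le2t^3+n^{-3}$. Adding the contributions proves the lemma. \qed

\subsection{Proof of lemma \ref{count}}
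For $h\in\{1/2,1/4,\dots\}$, let $N_h^2=\sum_QR_n(Q)^2$, where $Q$ runs over the dyadic cells of length $h$. Attach independent random signs to the cells, and let $A_+$ and $A_-$ be the unions of the cells of each sign. Khintchine's inequality gives
$$EN_h\le\sqrt3\,E|R_n(A_+)-R_n(A_-)|\le2\sqrt3\,\Delta_n .$$

Let $\theta,\lambda$ be as in the statement, and take a family of disjoint $\theta$-sparse intervals in $(0,\lambda)$. To each member $I$ assign the dyadic $h$ with $\eta|I|/16<h\le\eta|I|/8$. The cells of length $h$ contained in $I$ have total length at least $(1-\eta/4)|I|$. So one of them satisfies
$$F_n(Q)\le\frac{\theta h}{1-\eta/4}\le(\theta+\eta/2)h,$$
and hence $R_n(Q)\le-\eta h/2$. Different intervals give different cells. The number of intervals assigned to $h$ is therefore at most $(2N_h/(\eta h))^2$.

Put $h^*=K\Delta_n/\eta$. By Markov's inequality and a geometric sum, the probability that $N_h\ge\eta h/2$ for some $h>h^*$ is at most $C/K$. Outside this event no interval is assigned to any $h>h^*$, and so
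$$V_n(\theta,\lambda)^{1/2}\le\sum_{h\le h^*}\Big(\frac{16h}\eta\Big)^{3/2}\frac{2N_h}{\eta h}.$$
The right side does not depend on $\theta$ or $\lambda$. Its mean is at most $C\eta^{-5/2}\Delta_n\sqrt{h^*}=C\sqrt K(\Delta_n/\eta^2)^{3/2}$. It therefore exceeds $(K\Delta_n/\eta^2)^{3/2}$ with probability at most $C/K$. \qed

\subsection{Proof of lemma \ref{herm}}
Let $H_k$ be the Hermite polynomials, normalized to be orthonormal under $\phi$. We use the following classical facts.
\begin{itemize}
\item If $(Z,Z')$ is standard bivariate normal with correlation $r$, then $EH_j(Z)H_k(Z')=r^k1\{j=k\}$.
\item $\sum_kt^kH_k(x)/\sqrt{k!}=e^{tx-t^2/2}$.
\item $|H_k(x)|\le1.09\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).
\item $|H_k(x)|\le(|x|+\sqrt k)^k/\sqrt{k!}$. This follows from $\sqrt{k!}\,H_k(x)=E(x+\mathrm iZ)^k$ and Minkowski's inequality.
\end{itemize}
Put $\bar H_k=\frac1n\sum_iH_k(Z_i)$, and define $g_n(x)=\sum_{0\le k\le\ell}\bar H_kH_k(x)$ for $|x|\le\sqrt\ell$. The variables $\bar H_k$ are orthogonal, and for $k\ge1$,
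$$v_k:=E\bar H_k^2=\frac1{n^2}\sum_{i,j}r(i-j)^k\le3n^{-9/10}+\rho_n^k .$$
By assumption, $\rho_n=O(1/\ell)$.

\medskip\noindent(a) The part of $\psi$ supported outside $[-\sqrt\ell,\sqrt\ell]$ contributes at most $4\Phi(-\sqrt\ell)\le4n^{-1/2}$. For the part supported inside, let $\psi_k$ be its Hermite coefficients. The difference to be bounded is $\sum_{k>\ell}\psi_k\bar H_k$. Its second moment is at most $\sup_{k>\ell}v_k\le4n^{-9/10}$ for large $n$.

\medskip\noindent(b) For $k\le\ell$ and $|x|\le\sqrt\ell$ we have $|H_k(x)|\le\min\{1.09\,n^{1/4},(4\ell)^{k/2}/\sqrt{k!}\}$. Also $E|\bar H_k|\le\sqrt3\,n^{-9/20}+\rho_n^{k/2}$. Hence, for every $m\ge0$,
\begin{equation}\label{rest}
E\sup_{|x|\le\sqrt\ell}\Big|\sum_{m<k\le\ell}\bar H_kH_k(x)\Big|\le C\ell n^{-1/5}+\sum_{k>m}\frac{(4\rho_n\ell)^{k/2}}{\sqrt{k!}} .
\end{equation}
Taking $m=0$ proves (b), since $\rho_n\ell$ is bounded.

\medskip\noindent(c) Fix $k\ge1$. Then $\frac1n\sum_{j\le n}r(i-j)^k\sim(\gamma/\ell)^k$ uniformly in $i\le n$. Indeed, for fixed $0<\tau<1$ the indices with $|i-j|<n^{1-\tau}$ contribute $O(n^{-\tau})$. For the other indices, $\ell\,r(i-j)$ lies between $\gamma-o(1)$ and $\gamma/(1-\tau)+o(1)$.

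It follows that $\ell^kv_k\to\gamma^k$, and that $\mathrm{Corr}(Z_i,W_n)\sim\sqrt{\gamma/\ell}$ uniformly in $i$. Consequently
$$E\big(\ell^{k/2}\bar H_k-\gamma^{k/2}H_k(W_n)\big)^2=\ell^kv_k-\frac{2(\ell\gamma)^{k/2}}n\sum_i\mathrm{Corr}(Z_i,W_n)^k+\gamma^k\to0 .$$
Moreover $\ell^{-k/2}H_k(y\sqrt\ell)\to y^k/\sqrt{k!}$ uniformly for $|y|\le1$. So the $k$-th term of $g_n(y\sqrt\ell)$ differs by $o_P(1)$, uniformly in $y$, from the $k$-th term of
$$L_n(y)=\sum_k(\sqrt\gamma\,y)^kH_k(W_n)/\sqrt{k!}.$$
The terms with $k>m$ in this series have expected supremum at most $\sum_{k>m}\gamma^{k/2}/\sqrt{k!}$ in total. Those of $g_n$ are controlled by (\ref{rest}). Letting $n\to\infty$ and then $m\to\infty$ proves (c). \qed

\subsection{Proof of theorem \ref{rate}}
Put $z_n=\sqrt{\frac43\log(1/\eps_n)}$ and $b_n=\pi_1e^{\mu^2/6-\mu z_n}$. Then $z_n\to\infty$ and $z_n=O(\sqrt{\log n})$. Fix a real number $s\ne0$, and let
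$$u_n=\Phi(-z_n+2\mu/3-s),\qquad\theta=\pi_0+b_ne^{-2\mu s}.$$
We show that $P(\ph\le\theta)\to1$ if $s<0$, and that $P(\ph\ge\theta)\to1$ if $s>0$. Letting $s\to0$ then gives $(\ph-\pi_0)/b_n\toP1$, which is the theorem.

The normal tail estimate gives
\begin{equation}\label{bal}
b_nu_n^{3/2}=\eps_n\exp\{-\tfrac32sz_n+o(z_n)\},\qquad b_n=n^{-o(1)},\qquad u_n\ge n^{-1/3-o(1)} .
\end{equation}
Let $G(u)=1-F(1-u)$ and $G_n(u)=1-F_n(1-u)$. Then $Y_\theta(1-u)-1+\theta=\theta u-G_n(u)$. The density of $F$ is decreasing, and it equals $\pi_0+b_ne^{-\mu s}$ at $1-u_n$. Also $\Phi(-z-\mu)/\Phi(-z)\sim e^{-\mu z-\mu^2/2}$ as $z\to\infty$. Thus
\begin{equation}\label{G}
\pi_0\le\frac{G(u)}u\le\pi_0+b_ne^{-\mu s}\quad(0<u\le u_n),\qquad\frac{G(u_n)}{u_n}=\pi_0+(1+o(1))b_ne^{-\mu s}.
\end{equation}
Now apply (\ref{dec}) at the points $ju_n/m$, $1\le j\le m$, where $m=\lceil n^{\delta/2}\rceil$, and use monotonicity between them. With (\ref{bal}) this gives
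\begin{equation}\label{Gn}
\sup_{u\le u_n}|G_n(u)-G(u)|=O_P(n^{-\delta}u_n+m\Delta_n+u_n/m)=o_P(b_nu_n).
\end{equation}
The statements in the two cases below hold with probability tending to one.

\medskip\noindent\textbf{Case 1}: $s<0$. By (\ref{G}) and (\ref{Gn}), $\theta u-G_n(u)\ge cb_nu_n$ on $[u_n/2,u_n]$. Since the density of $F$ is at least $\pi_0$, we also have $G_n(u_n)-G_n(u_n/2)\ge cu_n$. Every admissible $w$ is at most $1-\theta$, so
$$D_n(\theta)^2\ge\int(Y_\theta-1+\theta)_+^2\,dF_n\ge cb_n^2u_n^3 .$$
By (\ref{bal}) this exceeds $\eps_n^2$. Hence $\ph\le\theta$.

\medskip\noindent\textbf{Case 2}: $s>0$. Take $\lambda=1-u_n$. By (\ref{G}) and (\ref{Gn}), $\theta u_n\le G_n(u_n)\le u_n$, so that $0<Y_\theta(\lambda)\le1-\theta$. The same two estimates bound the integral in Lemma \ref{sparse} by $Cb_n^2u_n^3$, which is $o(\eps_n^2)$ by (\ref{bal}).

Let $\eta=b_n(e^{-\mu s}-e^{-2\mu s})/2$. Since $\zeta_n=o_P(b_n)$, every interval $I\subset(0,\lambda)$ satisfies
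$$\tilde F_n(I)\ge(1-\zeta_n)(\pi_0+b_ne^{-\mu s})|I|\ge(\theta+\eta)|I| .$$
Lemma \ref{count} gives $V_n(\theta,\lambda)=O_P(\Delta_n^3b_n^{-6})=o_P(1/n)$. By Lemma \ref{sparse}, $D_n(\theta)=o_P(\eps_n)$. Hence $\ph\ge\theta$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\item Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. \emph{Ann. Probab.} 26, 794--804.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y. and Hochberg, Y. (2000). On the adaptive control of the false discovery rate in multiple testing with independent statistics. \emph{J. Educ. Behav. Stat.} 25, 60--83.
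\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
\item Das, N. (2024). Estimation of proportion of null hypotheses under dependence. arXiv:2409.04100.
\item Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.
\item Meinshausen, N. and B\"uhlmann, P. (2005). Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. \emph{Biometrika} 92, 893--907.
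\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\item Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. \emph{J. Mach. Learn. Res.} 14, 1423--1459.
\item Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. \emph{Scand. J. Stat.} 41, 1167--1194.
\item Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. \emph{J. R. Stat. Soc. B} 78, 869--893. arXiv:1204.5488.
\item Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.} 23, 918--937.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
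\item Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64, 479--498.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
\end{list}}

\end{document}
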